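# Capacity and Finite-Length Limits of Resistive Random-Access Memory with a Fixed Number of Selector Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sneak path (SP) channel of an $N\times N$ resistive random-access memory (ReRAM) array is analyzed over all codes and decoders, for Gaussian read noise, SPs of length three, and a fixed number $K$ of selector failures. At every noise level, its capacity $C$ equals the best rate of i.i.d. inputs. If the error probability must be at most a fixed $\epsilon\in(0,1)$ for every codeword and every placement of at most $K$ failures, the optimal rate is $C-\Theta(\sqrt{\log N/N})$ for $K\ge2$ and $C+O(\log N/N)$ for $K=1$. The same estimates hold for uniformly placed failures and average error probability $N^{-b}$, with $b\ge1$ fixed. The capacity is strictly above the limit given by the channel decomposition approximation of Song *et al.*

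## I. Introduction

A ReRAM array stores a 0 as a high resistance and a 1 as a low resistance. During a read, current can bypass the addressed cell through three low-resistance cells that form a rectangle with it. This sneak path (SP) makes a stored 0 harder to distinguish from a 1. Cell selectors block such paths, but a single selector failure (SF) can expose a constant fraction of the array. Which cells are exposed depends on the data, so a code partly determines its own channel.

Constrained codes against SPs are studied in [2], [3], and detection with faulty selectors in [4]. Achievable rates when SPs are treated as noise are given in [5]. Song, Cai, Li, and Immink [6] found the maximum rate of i.i.d. inputs under optimal decoding. For finite arrays, Song, Gao, Li, Dai, and Cai [1] proposed the following approximation of the minimum word error probability at rate $R$:

$$
P_{\rm error}\approx\sum_\lambda F_N(\lambda)\,Q\!\left(\frac{N(C_\lambda-R)}{\sqrt{V_\lambda}}\right).\tag{1}
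$$

Here $Q$ is the Gaussian tail function and $F_N$ is the distribution of the SP rate for Bernoulli$(q)$ data. The quantities $C_\lambda,V_\lambda$ are the mutual information and dispersion of a memoryless channel in which each 0 is hit with probability $\lambda$. The analyses in [1], [5], [6] prescribe the input distribution. They leave open whether dependent or nonuniform data patterns can do better.

In this paper, we replace (1) by achievability and converse bounds for the original channel with a fixed number of SFs. We prove that no code exceeds the optimized i.i.d. rate of [6] asymptotically. For two or more SFs, we also determine the order of the finite-length loss, at fixed maximal error or at average error $N^{-b}$, $b\ge1$. For one SF, we show that the loss is of smaller order. The rate formula and its first-order achievability are due to [6]. The converse and the finite-length estimates are, to our knowledge, new.

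Several known ideas enter the proofs. We use auxiliary output distributions as in [7], and a conditioning argument related to weak regularity [8] and to the pinning lemmas discussed in [9]. The central inequality applies the four-cycle case of Sidorenko's inequality [10] with edge-dependent weights, in the spirit of localized extremal bounds [11]. The finite-length loss rests on the observation of [12], [13] that good codes must reproduce the output statistics of random codes, including their peaks.

Section II defines the model. Section III states the main theorem and proves its converse parts. Section IV constructs the codes, and Section V concludes. Two technical lemmas are proved in the Appendix.

## II. Coded ReRAM System Model

Fix resistances $R_0>R_0'>R_1$, a noise level $\sigma>0$, and an integer $K\ge1$. For data $x\in\{0,1\}^{N\times N}$ and a set $\Psi$ of at most $K$ failed cells, define the *mask*

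$$
S_{m,n}=1-\prod_{(i,j)\in\Psi}(1-x_{m,j}x_{i,j}x_{i,n}).
$$

The resistance of cell $(m,n)$ is $R_1$ if $x_{m,n}=1$. Otherwise it is $R_0$ when $S_{m,n}=0$ and $R_0'$ when $S_{m,n}=1$. Each reading is corrupted by independent $\mathcal N(0,\sigma^2)$ noise. This is the channel of [1, Eq. (3)]. Neither encoder nor decoder knows $\Psi$. Every mask belongs to the family $\mathcal S$ of indicators of unions of $K$ product sets, and $|\mathcal S|\le4^{KN}$.

A code consists of $M$ distinct arrays $x$ with disjoint decoding sets $\mathcal D_x$. Its rate is $R=N^{-2}\log M$, with natural logarithms. We use two error criteria.

- $P_{\max}$ is the largest error probability over all codewords and all $\Psi$ with $|\Psi|\le K$.
- $P_{\rm avg}$ is the error probability for a uniform codeword and a random $\Psi$. As in [1], we take $K$ active, scattered SFs: $\Psi$ is uniform among the $K$-sets of 1-cells in distinct rows and columns, and is empty if there is no such set. The results also hold if $\Psi$ is uniform among all $K$-sets of cells.

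If $S_{m,n}=s$ is known, the reading can be rescaled to $x_{m,n}+\sigma_sZ_{m,n}$, where $Z_{m,n}$ is standard Gaussian and

$$
\sigma_0=\frac{\sigma}{R_0-R_1}<\sigma_1=\frac{\sigma}{R_0'-R_1}.
$$

Let $I_s(w)$ be the mutual information of this scalar channel for a Bernoulli$(w)$ input. Define $D=I_0-I_1$ and

$$
G(w,t)=I_1(w)+(1-t)^KD(w),\qquad f(q)=G(q,q^2),\qquad C=\max_{0\le q\le1}f(q).\tag{2}
$$

*Notation.* Products and functions of arrays are entrywise. For an array or vector, $\langle a\rangle$ is the average entry and $\|a\|^2=\langle a^2\rangle$. For an array, $\|a\|_{\rm op}$ is the largest singular value divided by $N$, so $|\langle a\rangle|\le\|a\|_{\rm op}\le\|a\|$. Put

$$
T(a_1,a_2,a_3)_{m,n}=N^{-2}\sum_{i,j}(a_1)_{m,j}(a_2)_{i,j}(a_3)_{i,n}.
$$

The usual matrix norm inequalities give, for any ordering $(k_1,k_2,\ldots)$ of the indices involved,

$$
\begin{aligned}
\|T(a_1,a_2,a_3)\|&\le\|a_{k_1}\|_{\rm op}\|a_{k_2}\|_{\rm op}\|a_{k_3}\|,\\
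|\langle a_4T(a_1,a_2,a_3)\rangle|&\le\|a_{k_1}\|_{\rm op}\|a_{k_2}\|_{\rm op}\|a_{k_3}\|\|a_{k_4}\|.
\end{aligned}\tag{3}
$$

The letter $c$ denotes positive constants that may change between occurrences. All constants depend only on the fixed parameters, and $N$ is sufficiently large.

We use two concentration inequalities [14]. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $r$ with probability at most $2e^{-r^2/(2L^2)}$. For a function of independent variables with bounded differences $c_k$, McDiarmid's bound is $2e^{-2r^2/\sum c_k^2}$.

We also use a net of at most $81^N$ rank-one arrays $v$, with $\|v\|=1$, such that $\max_v\langle av\rangle\ge\|a\|_{\rm op}/2$ for all $a$ [15, Sec. 4.4]. For independent, centered, uniformly sub-Gaussian entries it gives

$$
\Pr(\|a\|_{\rm op}>r)\le81^Ne^{-cN^2r^2}.\tag{4}
$$

## III. Capacity and Finite-Length Analysis

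**Theorem 1.** *Fix $K\ge1$, $\sigma>0$, $R_0>R_0'>R_1$, $b>0$, and $\epsilon\in(0,1)$. For all sufficiently large $N$:*

1. *There is a code with $P_{\max}\le N^{-b}$ and $R\ge C-O(\sqrt{\log N/N})$. If $K=1$, there is one with $R\ge C-O(\log N/N)$.*
2. *Every code with $P_{\max}\le\epsilon$ satisfies*
$$R\le C-c\,1\{K\ge2\}\sqrt{\log N/N}+O(1/N).$$
3. *Every code satisfies*
$$R\le C-c\,1\{K\ge2\}\sqrt{\log N/N}+O(1/N+P_{\rm avg}).$$

Thus $C$ is the capacity under both criteria, and the strong converse holds for $P_{\max}$. Let $R^*$ be the largest rate subject to $P_{\max}\le\epsilon$, or subject to $P_{\rm avg}\le N^{-b}$ with $b\ge1$. Then

$$
R^*=\begin{cases}C+O(\log N/N),&K=1,\\ C-\Theta\big(\sqrt{\log N/N}\big),&K\ge2.\end{cases}\tag{5}
$$

To compare this with (1), recall from [1] that $F_N$ concentrates at $\bar\lambda=1-(1-q^2)^K$. The right side of (1) therefore tends to 1 when $R>C_{\bar\lambda}$. For a single cell with an independent Bernoulli$(\bar\lambda)$ mask bit,

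$$
f(q)-C_{\bar\lambda}=I(X;Y|S)-I(X;Y)=I(X;S|Y).
$$

This is positive for $0<q<1$, because the posterior of $X$ given $(Y,S)$ depends on $S$. Hence $\max_qC_{\bar\lambda}<C$. At every rate strictly between these values, (1) tends to 1 for each $q$, whereas the optimal error probability tends to 0. So (1), which models cell-by-cell treatment of SPs, is not a limit on general decoders.

The rest of this section proves parts 2 and 3. We summarize each codeword by a short label, and then place SFs so that the remaining information is limited.

### A. Information Density for a Given Mask

Call $w\in[0,1]^{N\times N}$ a *profile*. Let $P_{w,S}$ be the readback law when the mask is held at $S$ and the bits are independent Bernoulli$(w_{m,n})$. For binary $x$ and its actual mask, $P_{x,S}$ is the channel law.

For one cell, let $d_0,d_1$ be the divergences of the two output laws from their mixture. They lie in $[0,1/(2\sigma_s^2)]$, and $I_s=(1-w)d_0+wd_1$, $I_s'=d_1-d_0$. It follows that $\imath_{x,w,S}=\log(dP_{x,S}/dP_{w,S})$ has mean $N^2J$ under $P_{x,S}$, where

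$$
J=\big\langle I_1(w)+I_1'(w)(x-w)+(1-S)d\big\rangle\ge0,\qquad d=D(w)+D'(w)(x-w).\tag{6}
$$

The derivative of $\imath_{x,w,S}$ in $Z_{m,n}$ is $x_{m,n}$ minus a posterior probability, divided by $\sigma_{S_{m,n}}$. So $\imath_{x,w,S}$ is $(N/\sigma_0)$-Lipschitz in the noise, and

$$
P_{x,S}\big(|\imath_{x,w,S}-N^2J|>Nr\big)\le2e^{-\sigma_0^2r^2/2}.\tag{7}
$$

By a change of measure, for fixed $\eta>0$,

$$
P_{x,S}(\mathcal B)\ge\eta/2\quad\Longrightarrow\quad P_{w,S}(\mathcal B)\ge e^{-N^2J-O(N)}.\tag{8}
$$

### B. An Unfavorable Distribution of SFs

The required properties of the Gaussian channel are collected in the next lemma, proved in Appendix A.

**Lemma 1.** *The functions $I_1$ and $D$ are strongly concave, symmetric about $1/2$, and zero at $0$ and $1$. There are $p_0\in(0,1/2)$, $\vartheta\in(0,1)$, and a continuously differentiable $h$ on $[0,1]$ with the following properties.*

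1. *$0\le h(w)\le w$, $h'>0$ on $[0,1/2)$, and $h$ is constant on $[1/2,1]$.*
2. *For every measure of mass at most 1 on pairs $(a,a')\in[0,1]^2$, we have $\int h(a)h(a')\le h\big((\int aa')^{1/2}\big)^2$.*
3. *Let $w,t\in[0,1]$ and $p\in[p_0,1/2]$, with $p=p_0$ or $t\ge p^2$. Then, for $y=h(w)/h(p)$,*
$$G(w,t)\le C\big[1+\vartheta(y-1)-c(y-1)^2\big].\tag{9}$$

Strong concavity of $D$ shows that the array $d$ in (6) satisfies

$$
d\ge c(x-w)^2.\tag{10}
$$

We now show that no profile is better than a constant one. The array $\mu$ below will serve as the density of SF locations.

**Lemma 2.** *For every profile $w$ there are $q\in[p_0,1/2]$ and an array $\mu$, with $0\le\mu\le w/h(p_0)$ and $\langle\mu\rangle\le1$, such that*

$$
\langle G(w,T(w,\mu,w))\rangle\le C-c\big(\|w-q\|^2+\|\mu-1\|^2\big).\tag{11}
$$

*Proof.* Put $\tilde w=h(w)$ and $h_0=h(p_0)$. Brouwer's theorem, applied to the box $0\le\mu\le\tilde w/h_0$, gives a solution of

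$$
\mu=\tilde w/r,\qquad r=\max\big\{h_0,\sqrt{T(\tilde w,\mu,\tilde w)}\big\}.
$$

Write $\bar\mu=\langle\mu\rangle$. Choose $m,n,i,j$ independently and uniformly. Label the cells $(m,n),(m,j),(i,j),(i,n)$ by $1,2,3,4$, and let $\Pi=\mu_1\mu_2\mu_3\mu_4$. Two applications of Cauchy–Schwarz give $E\Pi\ge\bar\mu^4$. On the other hand,

$$
\bar\mu\ge\langle\mu\,T(\tilde w,\mu,\tilde w)/r^2\rangle=E[\Pi\,r_2r_4/r_1^2].
$$

Average over the exchanges $m\leftrightarrow i$ and $n\leftrightarrow j$. The factor multiplying $\Pi$ becomes

$$
\frac{r_2r_4}{4}\Big(\frac1{r_1^2}+\frac1{r_3^2}\Big)+\frac{r_1r_3}{4}\Big(\frac1{r_2^2}+\frac1{r_4^2}\Big)
\ge\frac12\Big(\frac{r_2r_4}{r_1r_3}+\frac{r_1r_3}{r_2r_4}\Big)+\frac{h_0^2}{4}\Big(\frac1{r_1}-\frac1{r_3}\Big)^2.
$$

The first term on the right is at least 1. Consequently,

$$
\bar\mu\ge\bar\mu^4+\frac{h_0^2}{4}E\big[\Pi\,(r_1^{-1}-r_3^{-1})^2\big].\tag{12}
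$$

In particular $\bar\mu\le1$. Hence $r\le h(1/2)$, and $r=h(p)$ for an array $p$ with entries in $[p_0,1/2]$.

Let $t=T(w,\mu,w)$. Wherever $p>p_0$, property 2 gives $h(p)\le h(\sqrt t)$, so $t\ge p^2$. Thus (9) applies in every cell with $y=\mu$, and

$$
\Delta:=C-\langle G(w,t)\rangle\ge c\big(1-\bar\mu+\|\mu-1\|^2\big).
$$

It remains to bound $\|w-q\|^2$. Outside an event of probability $O(\Delta)$, all four factors of $\Pi$ are at least $1/2$. Also $\bar\mu-\bar\mu^4=O(\Delta)$. So (12) yields $E(r_1-r_3)^2=O(\Delta)$. Cells 1 and 3 are independent, and therefore $\|r-\langle r\rangle\|^2=O(\Delta)$. Define $q\in[p_0,1/2]$ by $h(q)=\langle r\rangle$. Since $h(w)=\mu r$,

$$
\|h(w)-h(q)\|^2=O(\Delta).
$$

Because $f'(1/2)<0$, we have $f(1/2)<C$. Fix $p_0<p_2<p_3<1/2$ with $G(1/2,p_2^2)<C$. If $q\le p_3$, then $|h(w)-h(q)|\ge c|w-q|$ entrywise, and (11) follows. If $q>p_3$, all but an $O(\Delta)$ fraction of the cells have $p\ge p_2$, and hence $G(w,t)\le G(1/2,p_2^2)$. This forces $\Delta\ge c$, which again gives (11). ∎

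### C. Reduction of a Code to Profiles

We may assume $R\ge C/2$. For a small constant $c$, at most $e^{N^2C/4}$ arrays have $\langle x\rangle<c$. We delete them from the code. This at most halves $M$ and at most doubles $P_{\rm avg}$.

Let $X$ be a uniform codeword, and let $\omega(X)\in\Omega$ be a label to be chosen below. Put $w=E[X|\omega]$, and take $\mu,q$ from Lemma 2. Define

$$
\zeta=X-w,\qquad t=T(w,\mu,w),\qquad\alpha=\mu/w,\qquad\alpha'=(1-t)^{K-1}D'(w),
$$

with $0/0=0$. The entries of $\alpha,\alpha'$ are uniformly bounded. Let

$$
\delta=\max\{\|\zeta\|_{\rm op},\|\alpha\zeta\|_{\rm op},\|\alpha'\zeta\|_{\rm op}\},\qquad\mathcal V=E\big[\|w-q\|^2+\|\mu-1\|^2\big].
$$

*1) Placement of the SFs.* Given $X=x$, set

$$
\nu^0=e^{-\langle\alpha\zeta\rangle}\alpha x,\qquad\nu=\nu^0+(1-\langle\nu^0\rangle)\,x/\langle x\rangle.
$$

With $a=\langle\alpha x\rangle$, we have $\langle\nu^0\rangle=ae^{\langle\mu\rangle-a}\le ae^{1-a}\le1$. So $\nu/N^2$ is a probability distribution on the 1-cells, and $\nu=O(1)$. Draw $(i_k,j_k)$, $1\le k\le K$, independently from it, and let $\Psi$ be the set of these cells. From now on, $J$ is evaluated at the resulting mask.

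Let $t^x=T(x,\nu^0,x)$. Then $\Pr(S_{m,n}=0\mid x)\le(1-t^x_{m,n})^K$. Since $d\ge0$,

$$
E[J\mid x]\le\big\langle I_1(w)+I_1'(w)\zeta+(1-t^x)^K(D(w)+D'(w)\zeta)\big\rangle.\tag{13}
$$

Expand $t^x=e^{-\langle\alpha\zeta\rangle}T(w+\zeta,\mu+\alpha\zeta,w+\zeta)$. Its linear part is

$$
L=T(\zeta,\mu,w)+T(w,\alpha\zeta,w)+T(w,\mu,\zeta)-\langle\alpha\zeta\rangle t.
$$

By (3), $\|L\|=O(\delta)$, $\|t^x-t-L\|=O(\delta^2)$, and $\langle\alpha'\zeta L\rangle=O(\delta^2)$. Taylor's formula now writes the right side of (13) as $\langle G(w,t)\rangle+O(\delta^2)$ plus a linear function of $\zeta$ whose coefficients depend only on $\omega$. That linear function has mean zero. Lemma 2 gives

$$
EJ\le C-c_1\mathcal V+O(E\delta^2),\tag{14}
$$

where $c_1>0$ does not depend on the label.

*2) Choice of the label.* Fix a large constant $\Lambda$, and start with $\omega=\langle X\rangle$. Whenever $E\delta^2>\Lambda/N$, append three items to the label: which array attains the maximum defining $\delta$, a maximizing net element for that array, and $\lfloor N\delta\rfloor$. This multiplies $|\Omega|$ by at most $e^{5N}$.

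The new label determines an array $v$ with $\|v\|=O(1)$ and $\langle\zeta v\rangle\ge\lfloor N\delta\rfloor/(2N)$. Taking conditional expectations shows that the new profile $w'$ satisfies $\|w'-w\|\ge c\lfloor N\delta\rfloor/N$. Hence $E\|w'-w\|^2\ge c\Lambda/N$. We recompute all quantities from $w'$ and repeat.

Throughout the procedure $\langle w\rangle=\langle X\rangle$. By orthogonality of conditional expectations, each step increases $E\|w-\langle w\rangle\|^2$ by at least $c\Lambda/N$. This quantity is bounded, so the procedure stops. Its final value is at most the final $\mathcal V$, so there are at most $N\mathcal V/(c\Lambda)$ steps. Choose $\Lambda$ large enough that $\log|\Omega|\le\log(N^2+1)+c_1N^2\mathcal V/2$. Together with (14), this gives

$$
E\delta^2\le\Lambda/N,\qquad N^{-2}\log|\Omega|+EJ\le C-c\mathcal V+O(1/N).\tag{15}
$$

### D. Correlation Between Two Rows

Two SFs expose more cells when their rows overlap less. A code could try to avoid all unusually small overlaps. We show that doing so confines its outputs to a very small set.

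Put $\tau=\kappa\sqrt{\log N/N}$. For vectors $\beta,u,u'$ and a real array $Y$, define

$$
B(Y)_{i,i'}=\frac1N\sum_n\beta_n(Y_{i,n}-u_n)(Y_{i',n}-u_n').\tag{16}
$$

Given $A\ge1$, a profile $w$, and $q\in[p_0,1/2]$, call a binary array $x$ *flat* if the following conditions hold for some $\beta\in[0,A]^N$, $u,u'\in[0,1]^N$, and row sets $U,U'$:

- $\|x-w\|_{\rm op}^2\le A/N$, and each of $\|w-q\|^2,\|u-q\|^2,\|u'-q\|^2$ is at most $A\tau$;
- $\|\beta\|\ge1/A$ and $|U|,|U'|\ge N/A$;
- $B(x)_{i,i'}\ge-A\tau$ for all but at most $A\tau N^2$ pairs in $U\times U'$.

**Lemma 3.** *For every $A$ there is $\kappa>0$ such that, for large $N$ and all $w,q,S$, some output set $\mathcal E$ satisfies $P_{w,S}(\mathcal E)\le e^{-N^{7/4}}$ and $P_{x,S}(\mathcal E)=1-o(1)$ for every flat $x$. The $o(1)$ is uniform.*

The proof is in Appendix B.

### E. Completion of the Converse

Take $\eta=1-\epsilon$ for part 2 and $\eta=1/2$ for part 3. Call $(x,\Psi)$ *decodable* if its probability of correct decoding is at least $\eta$. Let $\rho(x)$ be the probability that the pattern drawn in Section III-C is not decodable, and put $\rho=E\rho(X)$.

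In part 2, $\rho=0$. In part 3, the draws share a row or column with probability $O(1/N)$. Each scattered $K$-set of 1-cells is drawn with probability $O(N^{-2K})$, and has probability at least $N^{-2K}$ in the definition of $P_{\rm avg}$. Thus $\rho=O(P_{\rm avg}+1/N)$. It suffices to prove

$$
R\le C-c\,1\{K\ge2\}\tau+2\rho+O(1/N).\tag{17}
$$

Let $\mathcal E_{\omega,S}$ be the sets of Lemma 3, for a constant $A$ fixed below. For $K=1$, take them to be empty. The weights

$$
W(x)=\frac1{3M}+\frac1{3|\Omega||\mathcal S|}\sum_{\omega,S}\Big[P_{w(\omega),S}(\mathcal D_x)+e^{N^{7/4}}P_{w(\omega),S}(\mathcal D_x\cap\mathcal E_{\omega,S})\Big]
$$

sum to at most 1. By Jensen's inequality, $\log M\le-E\log W(X)$. Define

$$
\ell(x)=N^{-2}\big(-\log W(x)-\log|\Omega|-A_0N\big),
$$

where $A_0$ is a large constant. Then $\ell\le1$. By (8), every decodable pair satisfies

$$
J\ge\ell(x),\qquad\text{and}\qquad J\ge\ell(x)+N^{-1/4}\ \text{ if $x$ is flat.}\tag{18}
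$$

For other pairs, $J-\ell\ge-1$. Combining these facts with (15) gives

$$
R\le C-c\mathcal V-E(J-\ell)_++\rho+O(1/N).\tag{19}
$$

This proves (17) if $K=1$, if $\mathcal V>\tau$, or if $\rho>\tau$. In the remaining case, Markov's inequality shows that at least a quarter of the codewords satisfy

$$
\|w-q\|^2+\|\mu-1\|^2\le4\tau,\qquad\delta^2\le4\Lambda/N,\qquad\rho(x)\le4\tau.
$$

We claim that each of them has $E[(J-\ell)_+\mid x]>\tau$. By (19), this completes the proof. Fix such an $x$ and suppose the claim fails. We show that $x$ is flat. The constants in this argument do not depend on $A$ or $\kappa$, once $N$ is large.

*1) Conditioning.* We have $\|x-q\|_{\rm op}^2=O(\tau)$ and $\|\nu-1\|_{\rm op}=o(1)$. Hence the vector of row averages of $x$ is within $o(1)$ of $q$ in norm, and the vector of column averages of $\nu$ is within $o(1)$ of 1. In particular, $(j_1,\ldots,j_K)$ is within $o(1)$ of uniform in total variation. The set

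$$
U_0=\{m:x_{m,j_1}=x_{m,j_2}=1,\ x_{m,j_k}=0\text{ for }k\ge3\}
$$

therefore has expected size $N(q^2(1-q)^{K-2}+o(1))$. With probability at least $c$, we have $|U_0|\ge cN$, and columns $j_1,j_2$ of $\nu$ both have average at least $1/2$.

Our supposition implies $E[|J-\ell|\mid x]\le5\tau$. We can therefore fix all indices except $i_1,i_2$, within the event just described, so that the conditional mean of $|J-\ell|$ and the conditional probability of being undecodable are both $O(\tau)$. The rows $i_1,i_2$ are then independent, with laws $\pi,\pi'$ whose masses are $O(1/N)$.

*2) The interaction term.* In (16), take $u_n=\sum_i\pi_ix_{i,n}$, $u_n'=\sum_i\pi_i'x_{i,n}$, and

$$
\beta_n=\frac1N\sum_mx_{m,j_1}x_{m,j_2}\,d_{m,n}\prod_{k\ge3}(1-x_{m,j_k}x_{i_k,n}).
$$

The operator norm bound gives $\|u-q\|^2+\|u'-q\|^2=O(\tau)$. Also $0\le\beta_n=O(1)$. By (10), $d\ge c$ outside an $o(1)$ fraction of the cells. Summing over $m\in U_0$ gives $\|\beta\|\ge\langle\beta\rangle\ge c$.

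All SFs lie at 1-cells, so $1-S_{m,n}=\prod_k(1-x_{m,j_k}x_{i_k,n})$. Expanding the first two factors in (6) yields

$$
J-\ell=g_0+g(i_1)+g'(i_2)+B(x)_{i_1,i_2},
$$

for a constant $g_0$ and functions $g,g'$ of mean zero under $\pi,\pi'$. The last term has mean zero in each index separately. Taking conditional expectations gives $|g_0|+E|g|+E|g'|=O(\tau)$.

Let $U=\{i:\pi_i\ge1/(4N),\ |g(i)|\le4E|g|\}$, and define $U'$ similarly. Both sets have probability at least $1/2$, and hence size at least $cN$. Each pair in $U\times U'$ has probability at least $1/(16N^2)$, so only $O(\tau N^2)$ of these pairs are undecodable. For the others, (18) gives $B(x)_{i,i'}\ge-O(\tau)$.

Thus $x$ is flat, provided $A$ exceeds the constants just obtained. Fix such an $A$, and then take $\kappa$ from Lemma 3. Now (18) gives $E[(J-\ell)_+\mid x]\ge(1-4\tau)N^{-1/4}>\tau$, a contradiction. This proves parts 2 and 3. ∎

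## IV. Code Construction

This section proves part 1. Let $q^*\in(0,1/2)$ maximize $f$. We use a constant profile $w=q$, write $\xi=x-q$, and let $\Pr_q$ be the i.i.d. Bernoulli$(q)$ law.

### A. Decoding Over All Masks

Suppose that every $x$ in a set $\mathcal A$ has $J\ge J_0\ge C/2$ for all $|\Psi|\le K$. We claim that there is a code with $P_{\max}\le N^{-b}$ and

$$
\log M\ge N^2J_0+\log\Pr\nolimits_q(\mathcal A)-O(N\sqrt{\log N}).\tag{20}
$$

Draw $2M$ codewords independently from $\Pr_q(\cdot\mid\mathcal A)$. A codeword *passes* if $\imath_{x,q,S}(y)\ge\Gamma$ for some $S\in\mathcal S$. The decoder returns the unique passing codeword, if there is one. By (7), we can take $\Gamma=N^2J_0-O(N\sqrt{\log N})$ so that the stored codeword fails to pass with probability at most $N^{-b}/2$.

For fixed $y,S$, the $\Pr_q$-mean of $e^{\imath_{x,q,S}(y)}$ is 1. An independent codeword thus passes with probability at most $4^{KN}e^{-\Gamma}/\Pr_q(\mathcal A)$. For each stored codeword, sum over all $\Psi$ the probability that another codeword passes. The expectation of this sum is at most

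$$
2M(N^2+1)^K4^{KN}e^{-\Gamma}/\Pr\nolimits_q(\mathcal A).
$$

Take the largest $M$ for which this is at most $N^{-b}/4$. In some realization, $M$ codewords have sums at most $N^{-b}/2$. They have error probability at most $N^{-b}<1/2$ for every $\Psi$, and are therefore distinct. This proves (20).

### B. Any Fixed Number of SFs

Take $q=q^*$. For fixed $\Psi$,

$$
\langle1-S\rangle\ge N^{-2}\sum_{m,n}\prod_{(i,j)\in\Psi}(1-x_{m,j}x_{i,n}).
$$

Nonnegative decreasing functions of independent bits are positively correlated (Harris' inequality [14]). Hence each product with $(m,n)\notin\Psi$ has mean at least $(1-q^2)^K$. The right side depends on at most $2KN$ bits, each with influence at most $2/N$. McDiarmid's inequality and a union bound show that, with probability $1-o(1)$,

$$
\langle1-S\rangle\ge(1-q^2)^K-O(\sqrt{\log N/N})\quad\text{for all }\Psi.
$$

By (4), $\|\xi\|_{\rm op}=O(N^{-1/2})$ also holds with probability $1-o(1)$. Since $1-S$ is a signed sum of at most $2^K$ indicators of product sets, both $\langle\xi\rangle$ and $\langle(1-S)\xi\rangle$ are then $O(N^{-1/2})$. On the intersection $\mathcal A$ of these events, (6) gives $J\ge C-O(\sqrt{\log N/N})$. Now apply (20).

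### C. One SF

Take $q=\lfloor q^*N\rfloor/N$, so that $f(q)\ge C-O(1/N)$. Call an array *regular* if all its row and column sums equal $qN$.

If two row sums differ by at least 2, moving one unit from the larger to the smaller cannot reduce the number of arrays with the prescribed line sums. Indeed, after the other rows are fixed, this number is zero or a binomial coefficient, whose lower index moves toward the middle. The same holds for columns. Regular line sums are thus the most frequent among those with total $qN^2$, which is the most likely total. Hence

$$
\Pr\nolimits_q(\text{regular})\ge(N^2+1)^{-1}(N+1)^{-2N}.\tag{21}
$$

Let $x$ be uniform among regular arrays. By (4) and (21), $\|\xi\|_{\rm op}^2=O(\log N/N)$ except with probability $e^{-N}$.

Without an active SF, $J=I_0(q)\ge f(q)$. An active SF at $(i,j)$ has mask $1_{U\times V}$, where $U$ and $V$ are the supports of column $j$ and row $i$. Then

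$$
J=f(q)-D'(q)\Delta,\qquad\Delta=\langle1_{U\times V}\,\xi\rangle,\qquad D'(q)\ge0.
$$

We bound $\Delta$ from above by the switching method [16]. Choose $m\in U\setminus\{i\}$, $m'\notin U$, $n\in V\setminus\{j\}$, and $n'\notin V$. If $x_{m,n}=x_{m',n'}=1$ and $x_{m,n'}=x_{m',n}=0$, complement these four bits. This *down switch* preserves regularity, $U$, and $V$, and lowers $N^2\Delta$ by 1. Its reverse is an *up switch*.

Count the switches by substituting $x=q+\xi$ in the product of the four indicators. By regularity, the normalized sums of $\xi$ over $U\times V$ and $U^c\times V^c$ equal $\Delta$, and those over the other two blocks equal $-\Delta$. Terms with at least two factors $\xi$ are controlled by (3). The numbers of down and up switches are therefore

$$
N^4\big[q^4(1-q)^4\pm c_\pm\Delta+O(\|\xi\|_{\rm op}^2+1/N)\big],
$$

with the plus sign for down switches and $c_\pm\ge c$.

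Let $p_k$ be the probability that $x_{i,j}=1$ and $U\times V$ contains $k$ ones. Count the switches between levels $k$ and $k-1$ in both directions. For a large constant $A_1$, this gives

$$
p_k\le(1-\log N/N)\,p_{k-1}+O(e^{-N})
$$

whenever level $k$ has $\Delta\ge A_1\log N/N$. Iterating $5N$ times gives $p_k=O(N^{-5})$ whenever $\Delta\ge(A_1\log N+5)/N$. Sum over the $O(N^4)$ choices of $k,i,j$. A fraction $1-o(1)$ of regular arrays then have $J\ge C-O(\log N/N)$ for every $\Psi$. Equations (20) and (21) complete the proof of Theorem 1. ∎

## V. Conclusion

For the Gaussian ReRAM channel with a fixed number of SFs, we proved that (2) is the capacity over all codes and that the optimal rate obeys (5). The term $\sqrt{\log N/N}$ comes from overlaps between the rows of different SFs, and it disappears for a single SF. Its leading constant, the exact order for $K=1$, and the optimal rate at a fixed positive average error remain open. The bounds are asymptotic, and the codes are not claimed to have efficient decoders.

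## Appendix

### A. Proof of Lemma 1

*1) The functions $I_s$.* In scalar channel $s$, the magnitude of the log-likelihood ratio is independent of the input. Its density $\phi_s(l)$ is proportional to $e^{-\sigma_s^2l^2/2}\cosh(l/2)$ for $l\ge0$. Given $l$, the channel is binary symmetric with crossover probability $(1-\tanh(l/2))/2$. Expanding binary entropy about $1/2$ gives

$$
I_s(w)=\sum_{k\ge1}\frac{a_{s,k}(1-z^k)}{2k(2k-1)},\qquad z=(1-2w)^2,\qquad a_{s,k}=\int\tanh^{2k}(l/2)\,\phi_s(l)\,dl.
$$

The ratio $a_{0,k}/a_{1,k}$ is the mean of the strictly increasing function $\phi_0/\phi_1$ under the weight $\tanh^{2k}(l/2)\phi_1(l)$. It therefore increases strictly with $k$, from the value 1 at $k=0$. So both $I_1$ and $D$ have positive coefficients. This proves the first assertion of the lemma, and shows that $-I_1''$ is nonincreasing on $(0,1/2]$.

The coefficients of the power series $I_s/(1-z)$ are tail sums of the coefficients above, so their ratios also increase. The same weighting argument shows that $I_0/I_1$ increases with $z$. Thus

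$$
D/I_1\text{ is nonincreasing on }(0,1/2].\tag{22}
$$

If $\varphi_0,\varphi_1$ are the two output densities, then

$$
-wI_s''(w)=\int\frac{w(\varphi_1-\varphi_0)^2}{w\varphi_1+(1-w)\varphi_0}
$$

is nondecreasing in $w$. Hence

$$
I_s(w)-wI_s'(w)=\int_0^w-uI_s''(u)\,du\le-w^2I_s''(w).\tag{23}
$$

*2) A family of majorants.* We have $I_1(1/2)<C<I_0(1/2)$. Define $p_0\in(0,1/2)$ by $I_0(p_0)=C$. For $0<p\le1/2$, put

$$
\psi(p)=\min\Big\{1,\frac{C-I_1(p)}{D(p)}\Big\},\qquad g_p=I_1+\psi(p)D,\qquad\theta(p)=\frac{pg_p'(p)}{g_p(p)}.
$$

The function $\psi$ is positive and nonincreasing, equals 1 on $(0,p_0]$, and satisfies $\psi(p)\ge(1-p^2)^K$. Under the hypotheses of (9), it follows that $G(w,t)\le g_p(w)$. Also $g_p(p)=C$ for $p\ge p_0$. The function $\theta$ is continuous, lies in $(0,1)$ for $p<1/2$, and vanishes at $1/2$. Extend it by zero to $[1/2,1]$.

We show that $\theta$ is nonincreasing. For $p<p_0$, (23) gives $p\theta'\le\theta(1-\theta)-(1-\theta)\le0$. For $p_0<p<1/2$, evaluate all functions at $p$ and set

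$$
\Gamma=C-I_1=\psi D,\qquad b_1=I_1-pI_1',\qquad b_2=\psi(D-pD').
$$

Differentiating $g_p(p)=C$ gives $\psi'D=-g_p'$. Therefore $C\theta'=g_p'b_2/\Gamma+pg_p''$. Since $g_p$ is a convex combination of $I_0$ and $I_1$, (23) gives $p^2g_p''\le-(b_1+b_2)$. Using $pg_p'=pI_1'+\Gamma-b_2$, we obtain

$$
Cp\Gamma\theta'\le-b_2^2+pI_1'b_2-b_1\Gamma.\tag{24}
$$

Let $a=-I_1''(p)$. The monotonicity of $-I_1''$ implies

$$
b_1\ge\frac{ap^2}2,\qquad\Gamma\ge\int_p^{1/2}I_1'\ge\frac1a\int_p^{1/2}I_1'\,(-I_1'')=\frac{I_1'(p)^2}{2a}.
$$

The right side of (24) is thus at most $-(b_2-pI_1'/2)^2\le0$.

*3) The function $h$.* Let $p_1=p_0/2$ and $\vartheta=\theta(p_1)$. Set $h(w)=w$ for $w\le p_1$, and

$$
h(w)=p_1\exp\Big(\frac1\vartheta\int_{p_1}^w\frac{\theta(u)}u\,du\Big)\quad\text{for }w\ge p_1.
$$

The function $wh'(w)/h(w)$ is continuous and nonincreasing, takes values in $[0,1]$, and is positive exactly for $w<1/2$. This gives property 1. It also shows that $\log h$ is concave in $\log w$, so $h(a)h(a')\le H(aa')$, where $H(t)=h(\sqrt t)^2$. Both $tH'(t)/H(t)$ and $H(t)/t$ are nonnegative and nonincreasing, so $H$ is concave. As $H(0)=0$, Jensen's inequality gives property 2.

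By (22) and the monotonicity of $\psi$, the derivative $(\log g_p)'(u)$ is nondecreasing in $p$ for $u\le1/2$. Compare it with $(\log g_u)'(u)=\theta(u)/u$ and integrate from $p$ to $w$. For $p\ge p_0$, in either direction of integration,

$$
g_p(w)\le C\exp\int_p^w\frac{\theta(u)}u\,du.\tag{25}
$$

This also holds for $w>1/2$, since then $g_p(w)\le g_p(1/2)$.

For $w\ge p_1$, the right side of (25) is $Cy^\vartheta$. Since $y\le1/h(p_0)$, strong concavity of $y^\vartheta$ on a bounded interval gives (9).

For $w<p_1$, put $y_1=p_1/h(p)\le p_1/h(p_0)<1$. By (25) and concavity of $I_0$,

$$
g_p(w)/C\le y_1^\vartheta I_0(w)/I_0(p_1)\le y_1^\vartheta(1-\vartheta+\vartheta y/y_1).
$$

This affine function of $y$ lies below $1+\vartheta(y-1)$ by at least a positive constant at $y=0$ and at $y=y_1$. The same is true between these points, which proves (9). ∎

### B. Proof of Lemma 3

Constants here may depend on $A$ but not on $\kappa$.

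*1) Witnesses.* For a flat $x$, round $\beta,u,u'$ down to multiples of $1/N$. The flatness conditions persist with a larger constant. By Markov's inequality, we may delete at most half of each of $U,U'$ so that every remaining row $i$ satisfies

$$
\frac1N\sum_n(w_{i,n}-q)^2=O(\tau),\qquad\Big|\frac1N\sum_n\beta_n^2(x_{i,n}-w_{i,n})\Big|\le N^{-1/4}.\tag{26}
$$

For the second condition, the mean square over rows is $O(\|x-w\|_{\rm op}^2)=O(1/N)$. Call the resulting $(\beta,u,u',U,U')$ a *witness* of $x$. There are $e^{O(N\log N)}$ possible witnesses. Fix one that belongs to a flat $x$.

Rescale the readings according to $S$, and add independent Gaussian noise to bring every noise variance to $\sigma_1^2$. This turns $P_{x,S}$ into the law $P_x$ of $Y=x+\sigma_1Z$. It turns $P_{w,S}$ into the law $P_w$ of $Y=X'+\sigma_1Z$, where $X'$ has independent Bernoulli$(w_{m,n})$ entries.

*2) A difference in tails.* Let $v=q(1-q)$, and take $(i,i')\in U\times U'$ with $i\ne i'$. Under either law, the summands in (16) are independent with bounded third moments. By (26) and the identity $(x-q)^2=v+(1-2q)(x-q)$, the variance of $\sqrt N B(Y)_{i,i'}$ is

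$$
\|\beta\|^2(\sigma_1^4+2\sigma_1^2v)+o(1)\ \text{ under }P_x,\qquad\|\beta\|^2(\sigma_1^2+v)^2+o(1)\ \text{ under }P_w.
$$

Put $\tilde B=\sqrt N B(Y)/(\|\beta\|(\sigma_1^2+v))$. The standard deviation of $\tilde B_{i,i'}$ is $1+o(1)$ under $P_w$. Under $P_x$ it lies in $[c,1-3\eta_0]$, for a constant $\eta_0\in(0,1/3)$.

Under $P_w$, its mean is at most $O(\tau\sqrt N)$, by Cauchy–Schwarz and (26). Under $P_x$, its mean is at least $-O(\tau\sqrt N)$, except for an $O(\tau)$ fraction of the pairs. Let $z=\sqrt{\log N}/10$, and choose $\kappa$ so that both $O(\tau\sqrt N)$ bounds are at most $\eta_0z/2$. Set

$$
\gamma=e^{-(1+\eta_0)^2z^2/2}\ge N^{-1/100}.
$$

Let $\Phi(Y)$ be the average over $U\times U'$ of $\min\{1,(-z-\tilde B_{i,i'})_+\}$. By the Berry–Esseen theorem, each of the distribution functions above is within $O(N^{-1/2})$ of the Gaussian one with the same mean and variance. Diagonal pairs contribute $O(1/N)$. Hence

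$$
\begin{aligned}
E_w\Phi&\ge Q\big((1+\eta_0/2+o(1))z\big)-O(N^{-1/2})\ge2\gamma,\\
E_x\Phi&\le Q\big((1+2\eta_0)z\big)+O(\tau+N^{-1/2})=o(\gamma).
\end{aligned}
$$

By (4), for a large constant $A_2$, the set $\mathcal O=\{Y:\|Y-w\|_{\rm op}\le A_2N^{-1/2}\}$ has probability at least $1-e^{-N}$ under both laws. Define

$$
\mathcal B_-=\mathcal O\cap\{\Phi\le\gamma/2\},\qquad\mathcal B_+=\mathcal O\cap\{\Phi\ge\gamma\}.
$$

Since $0\le\Phi\le1$, we have $P_x(\mathcal B_-)=1-o(1)$ and $P_w(\mathcal B_+)\ge\gamma/2$.

*3) Concentration.* Let $Y,Y'\in\mathcal O$, and regard $u,u'$ as arrays with identical rows. The difference $B(Y)-B(Y')$ is a sum of two matrix products. Each pairs $Y-Y'$, through the weights $\beta$, with $(Y-w)+(w-u')$ or with $(Y'-w)+(w-u)$. For the first summand in these expressions, use its operator norm. For the second, use $\|Y-Y'\|_{\rm op}=O(N^{-1/2})$ and $\|w-u\|+\|w-u'\|=O(\sqrt\tau)$. This gives

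$$
|\Phi(Y)-\Phi(Y')|=O\big(\sqrt N\,\|B(Y)-B(Y')\|\big)=O\big(\|Y-Y'\|+\sqrt\tau\big).
$$

As $\sqrt\tau=o(\gamma)$, the sets $\mathcal B_-$ and $\mathcal B_+$ are at distance at least $c\gamma$ in the norm $\|\cdot\|$.

On pairs $(X',Z)$, use the Hamming distance divided by $N$ plus the Euclidean distance. The preimages of $\mathcal B_-$ and $\mathcal B_+$ are at distance at least $c\gamma^2N$ in this metric. The distance to the preimage of $\mathcal B_-$ is 1-Lipschitz. By Gaussian concentration in $Z$ and McDiarmid's inequality in $X'$, it deviates from its mean by $r$ with probability at most $4e^{-cr^2}$. Since $P_w(\mathcal B_+)\ge\gamma/2$, its mean is at least $c\gamma^2N$. Therefore

$$
P_w(\mathcal B_-)\le4e^{-c\gamma^4N^2}\le4e^{-cN^{1.96}}.
$$

The union $\mathcal B$ of the sets $\mathcal B_-$ over all witnesses of flat arrays has $P_w(\mathcal B)\le e^{-N^{1.9}}$, while $P_x(\mathcal B)=1-o(1)$ for every flat $x$. Finally, let $\mathcal E$ consist of the original readback arrays that fall in $\mathcal B$ with probability at least $1/2$ after rescaling and adding noise. Markov's inequality gives $P_{w,S}(\mathcal E)\le2P_w(\mathcal B)$ and $P_{x,S}(\mathcal E^c)\le2P_x(\mathcal B^c)$. ∎

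## References

[1] G. Song, M. Gao, Y. Li, B. Dai, and K. Cai, "Performance analysis and code design for resistive random-access memory using channel decomposition approach," arXiv:2412.06275, 2024.

[2] Y. Cassuto, S. Kvatinsky, and E. Yaakobi, "Information-theoretic sneak-path mitigation in memristor crossbar arrays," *IEEE Trans. Inf. Theory*, 2016.

[3] S. K. Kırgeç, Y. A. Bıyıkoğlu, and A. Hareedy, "Current should not sneak: Constrained codes for reliable memristor crossbar arrays," arXiv:2607.15929, 2026.

[4] Y. Ben-Hur and Y. Cassuto, "Detection and coding schemes for sneak-path interference in resistive memory arrays," *IEEE Trans. Commun.*, 2019.

[5] G. Song, K. Cai, X. Zhong, J. Yu, and J. Cheng, "Performance limit and coding schemes for resistive random-access memory channels," arXiv:2005.02601, 2020.

[6] G. Song, K. Cai, Y. Li, and K. A. S. Immink, "Maximum achievable rate of resistive random-access memory channels by mutual information spectrum analysis," *IEEE Trans. Inf. Theory*, 2023.

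[7] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[8] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[9] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," arXiv:1811.11530, 2018.

[10] A. Sidorenko, "A correlation inequality for bipartite graphs," *Graphs Combin.*, 1993.

[11] D. Malec and C. Tompkins, "Localized versions of extremal problems," *European J. Combin.*, 2023.

[12] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with non-vanishing error probability," arXiv:1309.0141, 2013.

[13] Y. Polyanskiy and Y. Wu, "Peak-to-average power ratio of good codes for Gaussian channel," arXiv:1302.0084, 2013.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

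[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] B. D. McKay, "Subgraphs of random graphs with specified degrees," *Congr. Numer.*, 1981.
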